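\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\title{The optimal strong threshold for sign-symmetric random cones\\ and McMullen's problem for neighborly polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{{\mathbb R}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bE}{{\mathbb E}\,}
\newcommand{\pos}{{\rm pos}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\maketitle

\begin{abstract}
We consider the positive hull of $N$ random vectors in general position in $\R^d$ whose joint distribution is invariant under sign changes, where $d/N\to\delta\in(1/2,1)$. We prove that there is an optimal distribution-free threshold $\rho_*(\delta)$ for $k$-neighborliness, given by a variational formula. If $k/d$ has a limit below it, every such cone is $k$-neighborly with probability tending to one. If the limit is above it, there are vectors for which no choice of signs at all gives a $k$-neighborly cone. The threshold is strictly larger than the strong threshold of Donoho and Tanner. The same function gives the asymptotic answer to the $k$-neighborly version of McMullen's problem on projective transformations, for $k$ proportional to the dimension.
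\end{abstract}

\section{Introduction}\label{sec1}

The expected face numbers of random cones do not depend on the distribution of the generators, provided it is symmetric. This is not so for the probability that a cone is neighborly. We ask how much neighborliness is guaranteed by symmetry alone, and show that this is asymptotically the same question as a deterministic extremal problem going back to McMullen.

A \emph{configuration} is a sequence of $N>d$ vectors in $\R^d$, any $d$ of which are linearly independent. Random vectors $X_1,\dots,X_N$ are called \emph{sign-symmetric} if they almost surely form a configuration and their joint distribution does not change when some of them are replaced by their negatives. Independent vectors with even distributions that vanish on hyperplanes through the origin are an example. The Donoho--Tanner cone is $D_N:=\pos\{X_1,\dots,X_N\}$, and the Cover--Efron cone $C_N$ is $D_N$ conditioned on $D_N\ne\R^d$. For $1\le k<d$, a cone with $N$ generators is \emph{$k$-neighborly} if its number $f_k$ of $k$-faces equals $\binom Nk$. We let $d\to\infty$, with
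\begin{equation}\label{1.1}
\frac dN\to\delta\in(0,1),\qquad \frac kd\to\rho\in[0,1).
\end{equation}

Let $\delta>1/2$. Donoho and Tanner \cite{DT10} showed that $\bE f_k(D_N)/\binom Nk$ drops from $1$ to $0$ at the weak threshold $\rho_W(\delta)=2-1/\delta$; see \cite{HS20,GKT20} for $C_N$ and for refinements. They also found a smaller number $\rho_S(\delta)$, the strong threshold, below which $D_N$ is $k$-neighborly with high probability. Hug and Schneider \cite{HS21} proved that $\rho_S(\delta)$ is the exact point at which the difference $\binom Nk-\bE f_k(D_N)$ changes from tending to $0$ to tending to $\infty$. This leaves open where neighborliness itself can be lost.

Let $p(d,N,k)$ be the infimum of $\bP(f_k(D_N)=\binom Nk)$ over all sign-symmetric distributions. Our main result, Theorem \ref{T3}, provides a continuous function $\rho_*$, defined in (\ref{4.1}) and (\ref{4.2}), such that under (\ref{1.1})
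\begin{equation}\label{1.2}
\begin{array}{ll}
p(d,N,k)\to 1\mbox{ exponentially fast} & \mbox{if }\rho<\rho_*(\delta),\\[1mm]
p(d,N,k)=0\mbox{ for all large }d & \mbox{if }\rho>\rho_*(\delta).
\end{array}
\end{equation}
The second line says that there is a configuration for which all $2^N$ choices of signs fail. So, against the worst configuration, the best signs are asymptotically no better than random signs. We also show that
\begin{equation}\label{1.3}
\rho_S(\delta)<\rho_*(\delta)\quad\mbox{for all }\delta\in(1/2,1),
\end{equation}
and, with positive absolute constants $c,C$,
\begin{equation}\label{1.4}
\frac{(2\delta-1)^2}{8\log\frac{2e}{2\delta-1}}\le\rho_*(\delta)\le C(2\delta-1)^2,\qquad
c\sqrt{1-\delta}\le\frac12-\rho_*(\delta)\le C\sqrt{1-\delta}.
\end{equation}
The first pair of inequalities holds on $(1/2,1)$, the second for $\delta$ close to $1$. For comparison, $\rho_S(\delta)$ tends to about $0.227$ as $\delta\to1$. Just above $\rho_S(\delta)$, therefore, the expected number of missing faces is exponentially large, although for every distribution there is, with high probability, no missing face.

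The deterministic problem is the following. Let $\nu(d,k)$ be the largest number $N$ such that any $N$ points in general position in $\R^d$ can be mapped by a projective transformation, defined at these points, onto the vertices of a $k$-neighborly polytope. McMullen asked for $\nu(d,1)$, and it is known that $2d+1\le\nu(d,1)<2d+\lceil(d+1)/2\rceil$ (Larman \cite{La72}, Ram\'irez Alfons\'in \cite{RA01}). Garc\'ia-Col\'in and Larman \cite{GL15} introduced the general problem and proved
$$ d+\lceil d/k\rceil+1\le\nu(d,k)<2d-k+1\quad\mbox{for }2\le k\le d/2.$$
Random signs give better lower bounds for large $k$, through \cite{DT10} or, in the dual setting of Radon partitions with tolerance, through the work of Sober\'on \cite{So18}. By (\ref{1.2}), nothing is lost asymptotically in using them. We obtain in Theorem \ref{T6} that
$$ \frac{\nu(d,k)}d\to\frac1{\rho_*^{-1}(\rho)}\quad\mbox{if }\frac kd\to\rho\in(0,1/2).$$
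For $Cd^{3/5}\le k\le d/2$ we show that $2d-\nu(d,k)$ has the order $\sqrt{kd}$, up to a factor $\sqrt{\log(d/k)}$.

The main new step is Theorem \ref{T1}. It places many unrelated direct sums into a single subspace, at a cost in dimension that does not depend on the number of summands. This lets us use an idea familiar from covering codes, where a code that covers most words is completed by adding random translates. The scaling in the construction is of the kind used by Lawrence and Weinberg \cite{LW81} for unions of oriented matroids, which also underlie the upper bounds in \cite{RA01,GL15}. The proof of (\ref{1.3}) uses the sampling idea of Clarkson and Shor \cite{CS89}.

Three limitations should be stated. We have no closed form for $\rho_*$, and a logarithmic gap remains in (\ref{1.4}). The examples for the second line of (\ref{1.2}) can be chosen with independent, absolutely continuous generators, but these are not identically distributed; whether $\rho_*$ is also optimal for identically distributed generators is left open. Finally, we do not improve the bounds for $\nu(d,1)$.

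\section{Preliminaries}\label{sec2}

Throughout, $\eps$ is a uniformly distributed sign vector of the appropriate length. For a linear subspace $L\subset\R^N$ and $\sigma\in\{-1,1\}^N$, we define the least number of wrong signs by
$$ w(L,\sigma):=\min_{x\in L}\#\{i:\sigma_ix_i\le0\}.$$
This number is additive under direct sums on disjoint sets of coordinates. It changes by at most $1$ if one sign is changed. It does not increase if $L$ is enlarged or if coordinates are deleted. It also does not increase if $L$ is perturbed slightly, since only finitely many strict inequalities have to be preserved.

For integers $N\ge1$ and $m\ge0$ let
$$ \alpha(N,m):=\min_L\bE w(L,\eps),\qquad \beta(N,m):=\min_L\max_\sigma w(L,\sigma),$$
where $L$ runs through the subspaces of $\R^N$ of dimension at most $m$. Then $\alpha\le\beta$, and both functions are nondecreasing in $N$ and nonincreasing in $m$.

The \emph{kernel} of a configuration $v_1,\dots,v_N$ in $\R^d$ is the subspace $\{x\in\R^N:\sum x_iv_i=0\}$, of dimension $m=N-d$. Such kernels are dense among the $m$-dimensional subspaces. Hence, for $1\le m<N$, both minima are attained at kernels of configurations in $\R^{N-m}$.

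The following is the usual Gale duality; see \cite{Sch20,Ka26} for other applications to random polytopes and cones.

\begin{lemma}\label{L1}
Let $v_1,\dots,v_N$ be a configuration in $\R^d$ with kernel $L$, let $\sigma$ be a sign vector, and let $I\subset\{1,\dots,N\}$ have $k$ elements, $1\le k<d$. Then $\pos\{\sigma_iv_i:i\in I\}$ is a face of $D:=\pos\{\sigma_1v_1,\dots,\sigma_Nv_N\}$ if and only if no $x\in L$ satisfies $\sigma_ix_i>0$ for all $i\notin I$. In particular, $D$ is $k$-neighborly if and only if $w(L,\sigma)>k$.
\end{lemma}

\begin{proof}
The span of the $v_i$, $i\in I$, contains no further generator. So $I$ determines a face if and only if some linear functional vanishes on this span and is positive on $\sigma_iv_i$ for all $i\notin I$. By Gordan's theorem, applied modulo the span, this fails if and only if some nonzero $x\in L$ has $\sigma_ix_i\ge0$ for all $i\notin I$. Such an $x$ has at most $m-1$ vanishing coordinates, and any $m$ coordinate functionals are linearly independent on $L$. We can therefore perturb $x$ within $L$ to make the inequalities strict. The last assertion follows because every $k$-face of $D$ contains exactly $k$ generators.
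\end{proof}

Let $\xi_n$ be binomially distributed with parameters $n$ and $1/2$, and let $P_{d,N}:=\bP(\xi_{N-1}\le d-1)$ be the Wendel probability. By Schl\"afli's count of regions, an $m$-dimensional subspace of $\R^n$ in general position meets $2^nP_{m,n}$ open orthants. With Lemma \ref{L1}, this gives the formula of \cite{DT10},
\begin{equation}\label{2.1}
\binom Nj-\bE f_j(D_N)=\binom NjP_{N-d,N-j},\qquad 1\le j<d,
\end{equation}
for all sign-symmetric generators.

We use the bounded differences inequality \cite{McD89}. If $F$ is a function of $n$ independent variables, each of which changes $F$ by at most $1$, then for $x\ge0$
\begin{equation}\label{2.2}
\bP(F\le\bE F-x)\le e^{-2x^2/n},\qquad \bP(F\ge\bE F+x)\le e^{-2x^2/n}.
\end{equation}
In particular,
\begin{equation}\label{2.3}
P_{N-d,N-j}\le\exp\left(-\frac{(2d-N-j)^2}{2N}\right)\quad\mbox{for }1\le j\le 2d-N.
\end{equation}
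Finally, a sum $T_n$ of $n$ independent random signs has $\bE T_n^2=n$ and $\bE T_n^4\le3n^2$, so that by H\"older's inequality
\begin{equation}\label{2.4}
\bE|T_n|\ge\sqrt{n/3}.
\end{equation}

\section{Many direct sums in one subspace}\label{sec3}

We write vectors of $\R^{nS}$ in the form $x=(x^1,\dots,x^S)$ with $x^s\in\R^n$, and similarly for sign vectors. A direct sum of $S$ subspaces of dimension $l$ has dimension $lS$. The linear hull of $Q$ such sums will in general have dimension $\min\{QlS,nS\}$. For reproducing their sign patterns, much less is needed.

\begin{theorem}\label{T1}
Let $L_{q,s}\subset\R^n$, for $0\le q<Q$ and $1\le s\le S$, be arbitrary subspaces of dimension at most $l$. Then there is a subspace $L\subset\R^{nS}$ of dimension at most $l(S+Q-1)$ such that
$$ w(L,\sigma)\le\min_{0\le q<Q}\ \sum_{s=1}^Sw(L_{q,s},\sigma^s)\quad\mbox{for all }\sigma\in\{-1,1\}^{nS}.$$
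\end{theorem}

\begin{proof}
Choose linear maps $A_{q,s}:\R^l\to\R^n$ with images $L_{q,s}$. For $t>0$, let $L(t)$ be the set of all $x$ of the form
$$ x^s=\sum_{q=0}^{Q-1}t^{q^2}A_{q,s}\,y_{s+q},\qquad s=1,\dots,S,$$
with $y_1,\dots,y_{S+Q-1}\in\R^l$. This is a subspace of dimension at most $l(S+Q-1)$.

Fix $\sigma$ and $p\in\{0,\dots,Q-1\}$. For $1\le s\le S$, choose $z_s\in\R^l$ such that $A_{p,s}z_s$ attains the minimum in $w(L_{p,s},\sigma^s)$, and put $z_s:=0$ for all other integers $s$. With $y_r:=t^{-2pr}z_{r-p}$ we get
$$ t^{p^2+2ps}\,x^s=\sum_{q=0}^{Q-1}t^{(q-p)^2}A_{q,s}\,z_{s+q-p}\longrightarrow A_{p,s}z_s\quad\mbox{as }t\to0.$$
For small $t$, every nonzero coordinate of $A_{p,s}z_s$ thus has the same sign as the corresponding coordinate of $x^s$. Hence $w(L(t),\sigma)\le\sum_sw(L_{p,s},\sigma^s)$. There are only finitely many pairs $(\sigma,p)$, so one value of $t$ serves for all of them.
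\end{proof}

This turns an estimate for random signs into one for all signs.

\begin{proposition}\label{P1}
Let $L_0\subset\R^n$ be a subspace of dimension at most $l$. Let $\lambda>0$, $\gamma\in\R$ and an integer $Q\ge1$ be such that
$$ \theta:=\bE e^{\lambda(w(L_0,\eps)-\gamma)}\quad\mbox{satisfies}\quad 2^n\theta^Q<1.$$
Then $\beta(nS,l(S+Q-1))\le\gamma S$ for every integer $S\ge1$.
\end{proposition}

\begin{proof}
Let $L_{q,s}$ arise from $L_0$ by multiplying the coordinates with random signs, all signs being independent and uniform. For fixed $\sigma$, the $QS$ numbers $w(L_{q,s},\sigma^s)$ are independent copies of $w(L_0,\eps)$. By Markov's inequality, for each $q$,
$$ \bP\left(\sum_{s=1}^Sw(L_{q,s},\sigma^s)>\gamma S\right)\le\theta^S.$$
The probability that for some $\sigma$ this event occurs for all $q$ is at most $2^{nS}\theta^{QS}<1$. We fix subspaces $L_{q,s}$ for which this does not happen and apply Theorem \ref{T1}.
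\end{proof}

\section{The threshold}\label{sec4}

For $\mu>0$ we define
\begin{equation}\label{4.1}
\kappa(\mu):=\inf\left\{\frac{\bE w(L,\eps)}n:\ n\ge1,\ L\subset\R^n\mbox{ a subspace},\ \dim L\le\mu n\right\},
\end{equation}
and for $0<\delta<1$
\begin{equation}\label{4.2}
\rho_*(\delta):=\frac{\kappa(1-\delta)}\delta.
\end{equation}

\begin{theorem}\label{T2}
The function $\kappa$ is nonincreasing, convex and continuous. If $N\to\infty$ and $m/N\to\mu\in(0,1)$, then
$$ \lim\frac{\alpha(N,m)}N=\lim\frac{\beta(N,m)}N=\kappa(\mu).$$
\end{theorem}

\begin{proof}
Clearly $\kappa$ is nonincreasing, and $0\le\kappa\le1$. Let $L_i\subset\R^{n_i}$ be admissible in (\ref{4.1}) for $\mu_i$, $i=1,2$. The direct sum of $n_2$ copies of $L_1$ and $n_1$ copies of $L_2$ is admissible for $(\mu_1+\mu_2)/2$, and its quotient in (\ref{4.1}) is the mean of the two given quotients. So $\kappa$ is midpoint convex. Being bounded, it is convex and continuous.

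By definition,
\begin{equation}\label{4.3}
N\kappa(m/N)\le\alpha(N,m)\le\beta(N,m).
\end{equation}
It remains to bound $\beta$ from above. Let $0<\mu'<\mu$ and $\eta>0$. Choose $L_0\subset\R^n$ of dimension $l\le\mu'n$ with
$$ \bE w(L_0,\eps)<\gamma:=(\kappa(\mu')+\eta)n.$$
The number $\theta$ in Proposition \ref{P1} equals $1$ at $\lambda=0$ and has a negative derivative there. We can therefore fix $\lambda>0$ with $\theta<1$, and then $Q$ with $2^n\theta^Q<1$. None of these choices depends on $N$.

Put $S:=\lceil N/n\rceil$. For large $N$ we have $l(S+Q-1)\le\mu'N+lQ\le m$, hence
$$ \beta(N,m)\le\beta(nS,l(S+Q-1))\le\gamma S.$$
This gives $\limsup\beta(N,m)/N\le\kappa(\mu')+\eta$. Now let $\eta\to0$ and $\mu'\to\mu$.
\end{proof}

We can now prove (\ref{1.2}). The first part holds in each fixed dimension.

\begin{theorem}\label{T3}
{\rm (a)} Let $1\le k<d<N$ and $k\le d\rho_*(d/N)$. For all sign-symmetric $X_1,\dots,X_N$,
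$$ \bP\left(f_k(D_N)<\binom Nk\right)\le\exp\left(-\frac2N\big(d\rho_*(d/N)-k\big)^2\right),$$
and the same holds for $C_N$.

\noindent
{\rm (b)} Suppose that $(\ref{1.1})$ holds with $\rho>\rho_*(\delta)$. Then for all large $d$ there is a configuration $v_1,\dots,v_N$ in $\R^d$ such that $\pos\{\sigma_1v_1,\dots,\sigma_Nv_N\}$ is not $k$-neighborly for any $\sigma\in\{-1,1\}^N$. Moreover, there are independent random vectors with even, absolutely continuous distributions for which $D_N$ and $C_N$ are almost surely not $k$-neighborly.
\end{theorem}

\begin{proof}
(a) Let $\eps$ be independent of the $X_i$. Then $(\eps_iX_i)_i$ has the same distribution as $(X_i)_i$. We condition on the $X_i$ and denote their kernel by $L$. By (\ref{4.3}),
$$ \bE w(L,\eps)\ge N\kappa(1-d/N)=d\rho_*(d/N).$$
By Lemma \ref{L1}, we have to bound $\bP(w(L,\eps)\le k)$, and (\ref{2.2}) gives the stated bound. A $k$-neighborly cone is different from $\R^d$. Conditioning on $D_N\ne\R^d$ can therefore only increase the probability of $k$-neighborliness.

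(b) By Theorem \ref{T2}, $\beta(N,N-d)/d\to\rho_*(\delta)$. Hence $\beta(N,N-d)\le k$ for large $d$. The minimum is attained at the kernel of a configuration, which by Lemma \ref{L1} has the required property. The property persists under small perturbations of the $v_i$. So we may take $X_i$ uniformly distributed in the union of two small balls of equal radius with centers $v_i$ and $-v_i$.
\end{proof}

\section{Comparison with the threshold for differences}\label{sec5}

Let ${\sf H}(x):=-x\log x-(1-x)\log(1-x)$ and
$$ G(\delta,\rho):={\sf H}(\delta)+\delta{\sf H}(\rho)-(1-\rho\delta)\log2.$$
For $1/2<\delta<1$, the strong threshold $\rho_S(\delta)$ is the unique zero of $G(\delta,\cdot)$. It lies in $(0,\rho_W(\delta))$, since $G(\delta,0)<0$ and $G(\delta,\rho_W(\delta))={\sf H}(2\delta-1)>0$. By \cite[Theorem 3]{HS21}, if $d/N\to\delta$ and $j/d\to\rho'\in(0,\rho_W(\delta))$, then
\begin{equation}\label{5.1}
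\frac1N\log\left[\binom NjP_{N-d,N-j}\right]\to G(\delta,\rho').
\end{equation}

\begin{theorem}\label{T4}
Let $1/2<\delta<1$ and $\eta:=2\delta-1$. Then
$$ \rho_*(\delta)>\rho_S(\delta)\qquad\mbox{and}\qquad \rho_*(\delta)\ge\kappa(1-\delta)\ge\frac{\eta^2}{8\log(2e/\eta)}.$$
\end{theorem}

\begin{proof}
Let $1\le k\le j<d$. By Lemma \ref{L1}, if a set of $k$ generators does not span a face, then none of its $\binom{N-k}{j-k}$ supersets with $j$ elements does. Markov's inequality and (\ref{2.1}) give, for all sign-symmetric generators,
\begin{equation}\label{5.2}
\bP\left(f_k(D_N)<\binom Nk\right)\le\frac{\binom Nj}{\binom{N-k}{j-k}}P_{N-d,N-j}=\frac{\binom Nk}{\binom jk}P_{N-d,N-j}.
\end{equation}
If this bound tends to $0$ along a sequence satisfying (\ref{1.1}), then $\rho\le\rho_*(\delta)$ by Theorem \ref{T3}(b).

Let $j/d\to\rho'$ with $\rho<\rho'<\rho_W(\delta)$. By (\ref{5.1}), the logarithm of the bound, divided by $N$, tends to
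$$ F(\rho,\rho'):=G(\delta,\rho')-(1-\delta\rho)\,{\sf H}\left(\frac{\delta(\rho'-\rho)}{1-\delta\rho}\right).$$
Take $\rho=\rho_S(\delta)$ and $\rho'=\rho+x$ with $x\downarrow0$. The first term is $O(x)$, while the subtracted term is asymptotic to $\delta x\log(1/x)$. Hence $F(\rho_S(\delta),\rho')<0$ for some $\rho'>\rho_S(\delta)$. By continuity, $F(\rho,\rho')<0$ also for some $\rho\in(\rho_S(\delta),\rho')$. This proves the first assertion.

For the second, take $j=\lfloor(2d-N)/2\rfloor$ and $k/N\to\tau$ with $0<\tau<\eta^2/(8\log(2e/\eta))$. Then $k\le j$ for large $d$. Since $\binom Nk/\binom jk\le(eN/j)^k$, it follows from (\ref{2.3}) that the bound in (\ref{5.2}) is at most
$$ \exp\left(N\big(\tau\log(2e/\eta)-\eta^2/8+o(1)\big)\right),$$
which tends to $0$. Thus $\tau/\delta\le\rho_*(\delta)$, that is, $\tau\le\kappa(1-\delta)$.
\end{proof}

\section{The critical values $\delta=1/2$ and $\delta=1$}\label{sec6}

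To bound $\rho_*$ from above near $\delta=1/2$, we need a subspace for which a bounded number of wrong signs makes up for about $\sqrt n$ missing dimensions. We obtain it from a Lawrence oriented matroid with random signs.

\begin{proposition}\label{P2}
There is an absolute constant $C_0$ such that for every $n\ge9$ some subspace $L_0\subset\R^n$ of dimension at most $n/2-\sqrt n$ satisfies $\bE e^{w(L_0,\eps)/200}\le C_0$.
\end{proposition}

\begin{proof}
Let $l:=\lfloor n/2-\sqrt n\rfloor$, and let $a_{ij}$, for $i\ge1$ and $1\le j\le n$, be independent random signs. Let $L$ consist of the vectors
$$ x_j=\sum_{i=1}^la_{ij}t^{-2ij}y_i,\qquad j=1,\dots,n,\qquad y\in\R^l,$$
where $t>0$ is small.

A \emph{path} consists of rows $r(1)\le\dots\le r(n)$ and a sign $s_i$ for each row $i$. If $r(n)\le l$, then $L$ contains a vector with
\begin{equation}\label{6.1}
{\rm sign}\,x_j=s_{r(j)}a_{r(j),j}\quad\mbox{for all }j.
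\end{equation}
Indeed, put $y_i=s_it^{p_i}$ with $p_1=0$ and $p_{i+1}-p_i=2\,\#\{j:r(j)\le i\}+1$. The exponent $p_i-2ij$ decreases strictly in $i$ up to $i=r(j)$ and increases strictly from there on. So (\ref{6.1}) holds for all paths as soon as $t<1/l$.

Fix $\sigma$, and call column $j$ \emph{wrong} for a path if $s_{r(j)}a_{r(j),j}\ne\sigma_j$. We build paths column by column, starting in row $1$ with $s_1=1$. Suppose a path is in row $i$ after column $j-1$. The \emph{greedy step} keeps it in row $i$ if $s_ia_{ij}=\sigma_j$. Otherwise it moves the path to row $i+1$ and sets $s_{i+1}=\sigma_ja_{i+1,j}$. A greedy step creates no wrong column, and given the earlier columns it changes the row with probability $1/2$.

Let $1\le k\le n$. Divide the columns into $k$ consecutive blocks of lengths $h_1,\dots,h_k\ge n/(2k)$. In each block we run two paths, a leader and a shadow, which agree at the beginning of the block, by the following rules.
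\begin{itemize}
\item The leader always makes greedy steps.
\item Whenever both paths are in the same row, the shadow is replaced by a copy of the leader, and it then stays in that row at the next column.
\item When the shadow is in a row with smaller index than the leader, it makes a greedy step.
\item At the end of the block, the leader is replaced by the shadow.
\end{itemize}
Since its last replacement, the shadow has acquired at most one wrong column. The final path therefore has at most $k$ wrong columns.

Consider the difference of the two row indices within a block. From $0$ it moves to $1$ with probability $1/2$, and stays at $0$ otherwise. When it is positive, the two paths test different entries of a new column, so it changes by $-1,0,1$ with probabilities $1/4,1/2,1/4$. These are the transition probabilities of the absolute value of a lazy simple random walk. Hence the differences $g_1,\dots,g_k$ at the ends of the blocks are independent, and $g_b$ is distributed as $|T_{2h_b}|/2$.

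The final row is $1+\xi-\sum_bg_b$, where $\xi$, the number of greedy steps in which the leader changed its row, is distributed as $\xi_n$. By (\ref{2.4}),
$$ \bE\sum_bg_b\ge\sum_b\sqrt{h_b/6}\ge\sqrt{kn/12}>0.28\sqrt{kn}.$$
The sum $\sum_bg_b$ is distributed as a function of $2n$ independent signs with differences at most $1$. By (\ref{2.2}), with probability at least $1-2e^{-k/100}$ we have both $\xi\le n/2+0.1\sqrt{kn}$ and $\sum_bg_b\ge0.18\sqrt{kn}$. If $k\ge625$, the final row is then at most
$$ 1+n/2-0.08\sqrt{kn}\le n/2-\sqrt n,$$
and (\ref{6.1}) shows that $w(L,\sigma)\le k$.

Thus $\bP(w(L,\sigma)>k)\le2e^{-k/100}$ for $625\le k\le n$, and trivially for $k>n$. It follows that $\bE e^{w(L,\sigma)/200}\le C_0$ with an absolute constant, for every $\sigma$. Averaging over $\sigma$ gives a realization $L_0$ of $L$ as required.
\end{proof}

\begin{theorem}\label{T5}
There are absolute constants $c_1\in(0,1/4)$ and $C_1$ such that the following holds.

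\noindent
{\rm (a)} If $C_1N^{3/5}\le k\le N$ and $m\ge N/2-c_1\sqrt{kN}$, then $\beta(N,m)\le k$.

\noindent
{\rm (b)} If $11\sqrt N\le m\le N$, then
$$ \frac N2-C_1\sqrt{mN}\le\alpha(N,m)\le\beta(N,m)\le\frac N2-\frac{\sqrt{mN}}{30}.$$
\end{theorem}

\begin{proof}
(a) Fix $\gamma\ge9$ with $C_0e^{-\gamma/200}<1/2$. Put $S:=\lfloor k/\gamma\rfloor$ and $n:=\lceil N/S\rceil$. If $C_1$ is large enough, then
$$ (2N)^{3/5}\le S\le N/9,\qquad S\ge k/(2\gamma).$$
Consequently $9\le n\le2N/S$ and $n^{3/2}\le S$. Apply Proposition \ref{P1} to the subspace of Proposition \ref{P2}, with $l=\dim L_0$, $\lambda=1/200$ and $Q=n$. We get $\beta(nS,m')\le\gamma S\le k$, where
$$ m'=l(S+n-1)\le\frac{nS}2-S\sqrt n+\frac{n^2}2\le\frac{nS}2-\frac{S\sqrt n}2\le\frac{N+S}2-\frac{\sqrt{SN}}2\le\frac N2-\frac{\sqrt{SN}}3.$$
Since $nS\ge N$, the assertion follows with $c_1=1/(3\sqrt{2\gamma})$.

(b) Let $\dim L\le m$. To $x\in L$ assign the sign vector $u$ with $u_i=1$ if $x_i>0$ and $u_i=-1$ otherwise. The resulting set $U$ has Vapnik--Chervonenkis dimension at most $m$. Dudley's chaining bound for such sets states that $\bE\max_{u\in U}\langle\eps,u\rangle\le C\sqrt{mN}$ with an absolute constant $C$; see \cite[Section 8.3]{Ve18}. Since $2w(L,\sigma)\ge N-\max_{u\in U}\langle\sigma,u\rangle$, the lower bound follows.

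For the upper bound, let $L_0\subset\R^n$ be spanned by $(1,\dots,1)$, so that $w(L_0,\eps)=(n-|T_n|)/2$. Take $\lambda=1/\sqrt n$ and $\gamma=n/2-\sqrt n/10$. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and (\ref{2.4}) we obtain
$$ \theta\le e^{1/10}\left(1-\frac1{2\sqrt3}+\frac18\right)<0.93.$$
As $0.93^{10}<1/2$, Proposition \ref{P1} applies with $Q=10n$.

Choose $S:=\lfloor m/3\rfloor\ge m/4$ and $n:=\lfloor N/S\rfloor\ge N/(2S)$. To the resulting subspace of $\R^{nS}$ add $\R^{N-nS}$ as a direct summand, which contributes no wrong signs. The dimension is at most $2S+10n\le2m/3+40N/m\le m$. Therefore
$$ \beta(N,m)\le\gamma S\le\frac N2-\frac1{10}\sqrt{\frac{SN}2}\le\frac N2-\frac{\sqrt{mN}}{30}.\qedhere$$
\end{proof}

By Theorem \ref{T2}, part (a) gives $\kappa(\mu)=0$ for $\mu\ge1/2$ and $\kappa(1-\delta)\le(2\delta-1)^2/(4c_1^2)$ for $\delta>1/2$. Part (b) gives
$$ \frac12-C_1\sqrt\mu\le\kappa(\mu)\le\frac12-\frac{\sqrt\mu}{30}\qquad(0<\mu<1).$$
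Together with Theorem \ref{T4}, this proves (\ref{1.4}).

We remark further that $\delta\mapsto\kappa(1-\delta)$ is convex, vanishes at $1/2$ and is positive on $(1/2,1)$. Hence $\kappa(1-\delta)/(\delta-1/2)$ is positive and nondecreasing on this interval. Multiplying by the strictly increasing function $(\delta-1/2)/\delta$, we see that $\rho_*$ is an increasing homeomorphism from $(1/2,1)$ onto $(0,1/2)$.

\section{McMullen's problem}\label{sec7}

Points $p_1,\dots,p_N\in\R^d$ in general position, $N>d+1$, give the configuration $v_i=(p_i,1)$ in $\R^{d+1}$. Every configuration in $\R^{d+1}$ has this form, up to a linear isomorphism and nonzero factors. A projective transformation that is defined at the points replaces $v_i$, up to a linear isomorphism, by $v_i/u(v_i)$, where $u$ is a linear functional. The cone over the convex hull of the images is then $\pos\{\sigma_iv_i\}$ with $\sigma_i={\rm sign}\,u(v_i)$. Conversely, if this cone is $k$-neighborly for some $\sigma$, then it is pointed, so $\sigma$ arises from a functional $u$. By Lemma \ref{L1}, for $1\le k\le d/2$,
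\begin{equation}\label{7.1}
\nu(d,k)\ge N\quad\Longleftrightarrow\quad\beta(N,N-d-1)>k.
\end{equation}
Here we have used that the property defining $\nu$ passes to smaller numbers of points.

There is also a dual formulation, due to Larman \cite{La72} for $k=1$. Let $R(d,k)$ be the least $N$ such that any $N$ points in $\R^d$ can be split into two classes whose convex hulls still meet after the removal of any $k$ points.

\begin{theorem}\label{T6}
{\rm (a)} If $d\to\infty$ and $k/d\to\rho\in(0,1/2)$, then $\nu(d,k)/d\to1/\delta$, where $\delta\in(1/2,1)$ is the unique solution of $\rho_*(\delta)=\rho$.

\noindent
{\rm (b)} There are positive absolute constants $c,C$ such that, for $Cd^{3/5}\le k\le d/2$,
$$ c\sqrt{kd}\le2d-\nu(d,k)\le C\sqrt{kd\log(d/k)}.$$

\noindent
{\rm (c)} If $d\to\infty$ and $k/d\to\tau\in(0,\infty)$, then $R(d,k)/d\to1/\mu$, where $\mu\in(0,1/2)$ is the unique solution of $\kappa(\mu)=\tau\mu$.
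\end{theorem}

\begin{proof}
(a) Let $\delta'\in(1/2,1)$ and $N=\lfloor d/\delta'\rfloor$. By Theorem \ref{T2}, $\beta(N,N-d-1)/d\to\rho_*(\delta')$. For large $d$, it follows from (\ref{7.1}) that $\nu(d,k)\ge N$ if $\delta'>\delta$, and that $\nu(d,k)<N$ if $\delta'<\delta$.

(b) Put $N:=2(d+1)-\lfloor2c_1\sqrt{kd}\rfloor$. Then $d+1<N\le4d$, and $m:=N-d-1$ satisfies
$$ m\ge N/2-c_1\sqrt{kd}\ge N/2-c_1\sqrt{kN}.$$
If $C$ is large enough, Theorem \ref{T5}(a) applies, and (\ref{7.1}) gives $\nu(d,k)<N$. This implies the left inequality, since a large $C$ also forces $kd$ to be large.

The right inequality is the union bound of \cite{DT10}. Put $d':=d+1$ and
$$ N:=\left\lfloor2d'-k-2\sqrt{kd'\log(2ed'/k)}\right\rfloor.$$
It suffices to show that $\nu(d,k)\ge N$, which is trivial if $N\le d'$. Otherwise (\ref{2.3}) gives
$$ \binom NkP_{N-d',N-k}<\left(\frac{2ed'}k\right)^k\exp\left(-\frac{(2d'-N-k)^2}{4d'}\right)\le1.$$
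By (\ref{2.1}), every configuration of $N$ vectors in $\R^{d'}$ then has a choice of signs with no missing $k$-face.

(c) Given $N$ points in $\R^d$, let $L\subset\R^N$ consist of the vectors of values of affine functions at these points. Then $\dim L\le d+1$. By the separation theorem, the partition described by $\sigma$ has the required property if and only if $w(L,\sigma)>k$. Conversely, a kernel of dimension $d+1$ contains a vector without vanishing coordinates. After dividing all coordinates by those of this vector, the kernel contains $(1,\dots,1)$ and so comes from a set of points in $\R^d$. This division does not change $\max_\sigma w(L,\sigma)$. Hence
$$ R(d,k)=\min\{N:\beta(N,d+1)>k\}.$$
The function $\kappa(\mu)/\mu$ is continuous and decreases strictly from $\infty$ to $0$ on $(0,1/2]$. For $N=\lfloor d/\mu'\rfloor$ with $\mu'\in(0,1/2)$, Theorem \ref{T2} gives $\beta(N,d+1)/d\to\kappa(\mu')/\mu'$. Since $\beta$ is nondecreasing in $N$, the assertion follows as in (a).
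\end{proof}

\end{document}
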